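# Worst-case constraint counts for the sequential OSCAR algorithm: exponential with equal pair weights, nearly factorial with suitably unequal ones

Claude

*Autonomous unpublished manuscript*

**Summary.** The OSCAR constraint on $p$ regression coefficients is the intersection of $p!$ constraints, one for each ordering of their magnitudes. Bondell and Reich proposed adding these one at a time. They found that about $p$ usually suffice, but left open the possibility that all are needed. This paper shows that the worst case is $2^{\Theta(p)}$. If each subproblem is solved exactly, with the solution of smallest norm taken when there are several, then at most $46^p$ constraints are generated. This holds for every convex loss and every sorted $L_1$ norm with positive weights. Conversely, for every positive value of the grouping parameter there are ill-conditioned, standardized least squares problems that require at least $2^{p/6}-1$ constraints. If each pair of coefficients may have its own weight, the worst case over weights and data rises to $(p!)^{1-o(1)}$. The same contrast holds for Kelley's method applied to a strongly convex function plus a Lovász extension. It takes at most $46^p$ iterations for cardinality-based submodular functions, and can take $(p!)^{1-o(1)}$, from a suitable start, for weighted cut functions.

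**Key words:** Cutting planes; Lower bound; OSCAR; Permutahedron; Sorted $L_1$ norm; Submodular function; Worst-case complexity.

## 1. Introduction

A penalty that groups regression coefficients can have a constraint region with a very large number of faces. The OSCAR (Bondell and Reich, 2008) bounds a weighted sum of the absolute coefficients, with larger weights on the larger ones. Since the correct ordering is unknown, the bound must hold for all $p!$ assignments of weights to coefficients.

In their Appendix B, Bondell and Reich handle this by a sequential algorithm. It imposes the constraint for one ordering, solves the resulting problem, adds the constraint for the ordering of the solution, and repeats. Their only guarantee is termination within $p!$ steps, although in their tests the count was usually of order $p$. Tibshirani (1996) had used a similar scheme for the $2^p$ sign constraints of the LASSO. It is natural to ask whether the guarantee can be made polynomial, and whether passing from signs to orderings really turns an exponential worst case into a factorial one.

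This paper answers both questions in the negative. The guarantee improves from $p!$ to $46^p$, and only the base of the exponential can be improved further. The upper bound involves neither the conditioning of the design nor the values of the weights, so it also covers the sorted $L_1$ norms of Zeng and Figueiredo (2014) and Bogdan et al. (2015). It does depend on the symmetry of the penalty. Penalties that treat pairs of predictors unequally have been proposed by Yang et al. (2012) and Sharma et al. (2013). With suitably chosen pair weights, the same algorithm is shown to need $(p!)^{1-o(1)}$ constraints.

The algorithm is a cutting-plane method in the sense of Kelley (1960). The classical exponential example for that method (Nesterov, 2004, Section 3.3) uses a nonpolyhedral function and an unfavorable choice among the solutions of each subproblem. Bach (2013) studied the version for submodular penalties, which is dual to the fully corrective Frank–Wolfe method. Zhou et al. (2018), building on Lacoste-Julien and Jaggi (2015), proved that it converges linearly for smooth, strongly convex losses, at a rate that deteriorates with the condition number.

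For the related method of Wolfe, exponential lower bounds are due to De Loera et al. (2020) and, for the original insertion rule, to Disser and Mosis (2026). Their examples repeatedly discard and reinsert points from a short list. Here nothing is discarded, so each step must produce a constraint that has never appeared before. None of these works gives a single-exponential bound for sorted norms that is free of conditioning, or a nearly factorial lower bound.

Section 2 describes the algorithm and gives the upper bound. Section 3 gives the two lower bounds, and Section 4 treats the penalized form. Limitations are discussed in Section 5. Proofs are in the appendices.

## 2. The sequential algorithm

### 2.1 *Formulation*

Write $[k]=\{1,\dots,k\}$, and let $|\beta|$ be the vector of absolute values of $\beta\in\mathbb R^p$. An *ordering* is a permutation $\pi$ of $[p]$. It *sorts* a vector $u$ if $u_{\pi(1)}\ge\dots\ge u_{\pi(p)}$. The penalties considered have the form

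$$
J(\beta)=\max_\pi\, v_\pi^T|\beta|, \tag{1}
$$

where the maximum is attained by every ordering that sorts $|\beta|$. There are two families.

For a *sorted norm*, fix $w_1\ge\dots\ge w_p>0$, and let $v_\pi$ have entry $w_k$ in coordinate $\pi(k)$.

For a *pair-weighted OSCAR*, fix $c_{jk}=c_{kj}\ge0$ and put

$$
J(\beta)=\sum_j|\beta_j|+\sum_{j<k}c_{jk}\max\{|\beta_j|,|\beta_k|\}. \tag{2}
$$

Entry $j$ of $v_\pi$ is then one plus the sum of $c_{jk}$ over the indices $k$ that follow $j$ in $\pi$. The OSCAR belongs to both families, with $c_{jk}=c$ and $w_k=1+c(p-k)$.

Let $\mathcal L:\mathbb R^p\to\mathbb R$ be a convex loss, such as $\|y-X\beta\|^2$, and let $t>0$. To minimize $\mathcal L$ subject to $J(\beta)\le t$, choose an ordering $\pi_1$ and repeat the following for $k=1,2,\dots$.

1. Let $\beta^k$ minimize $\mathcal L$ subject to $v_{\pi_i}^T|\beta|\le t$ for $i=1,\dots,k$. If there are several minimizers, take the one of smallest Euclidean norm.
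2. If $J(\beta^k)\le t$, stop. Otherwise let $\pi_{k+1}$ be any ordering that sorts $|\beta^k|$.

Let $N$ be the final value of $k$. It counts both the subproblems solved and the constraints generated. The *least squares start* takes $\pi_1$ to sort the absolute least squares coefficients. Bondell and Reich stop when the ordering no longer changes, which for a fixed sorting rule adds at most one step.

### 2.2 *An exponential upper bound*

**Theorem 1.** *For every sorted norm, every convex loss, every $t>0$, every initial ordering and every way of resolving ties when sorting, the algorithm above satisfies*

$$
N\le\binom{3p}{p}^2\le46^p .
$$

In particular, the algorithm cannot generate all $p!$ constraints once $p\ge126$, and the fraction that it can generate tends to zero faster than exponentially.

The proof rests on a property of the permutahedron.

**Lemma 1.** *Let $w_1\ge\dots\ge w_p$ be real numbers, define $v_\pi$ as for a sorted norm, and let $s$ lie in the convex hull $P$ of the $v_\pi$. The orderings can be divided into at most $\binom{3p}{p}^2$ classes so that*

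$$
v_{\pi'}^Tu\ge s^Tu
$$

*whenever $\pi$ and $\pi'$ are in the same class and $\pi$ sorts $u\in\mathbb R^p$.*

Convexity of the loss provides a single $s\in P$ such that every nonterminal iterate has $s^T|\beta^k|>t$. Once an ordering has been added, its constraint excludes every later nonterminal iterate sorted by a member of the same class. Hence each class is used at most once. The details are in Appendix A.

Remark: Some rule for choosing among several minimizers is necessary. Suppose the $w_k$ are distinct. For $\theta$ slightly larger than $t/\|w\|^2$, the point $\theta v_\pi$ violates the constraint for $\pi$ and no other. With a constant loss, a solver free to return any minimizer could therefore generate all $p!$ constraints. The rule plays no role when the loss is strictly convex.

Remark: Bondell and Reich also suggest penalizing only the pairs within known groups. For disjoint groups, the penalty is a sum of sorted norms. Applying Lemma 1 in each group and taking products of the classes again gives $N\le46^p$.

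## 3. Lower bounds

### 3.1 *Equal and unequal pair weights*

Call $(X,y)$ *standardized* if $y$ is centered and the columns of $X$ are centered and have unit length. In this section the loss is $\|y-X\beta\|^2$.

**Theorem 2.** *Let $c>0$, $p\ge7$ and $n\ge p+1$. There are standardized data, with $X$ an $n\times p$ matrix of rank $p$, and a bound $t>0$, for which the algorithm for the OSCAR with parameter $c$ has*

$$
N\ge2^{\lceil p/6\rceil}-1 .
$$

*This holds from the least squares start, however ties are resolved.*

Theorems 1 and 2 show that the worst case for the OSCAR is $2^{\Theta(p)}$, uniformly in $c>0$. Unequal weights change the order of growth.

**Theorem 3.** *Let $q$ be an integer with $2\le q<p/2$, and let $n\ge p+1$. There are pair weights $c_{jk}\ge0$, standardized data with $X$ an $n\times p$ matrix of rank $p$, and a bound $t>0$, for which*

$$
N\ge2q^{\,p-2q}-1 .
$$

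*This holds from the least squares start, however ties are resolved.*

Taking $q=\lceil p/\log p\rceil$ gives

$$
\log N\ge p\log p-p\log\log p-O(p).
$$

No ordering is added twice, so $N\le p!$. Thus the worst case over the pair-weighted family is $(p!)^{1-o(1)}$.

Remark: Both lower bounds persist under sufficiently small changes in the data, the bound and the pair weights. In particular, all pair weights in Theorem 3 may be taken positive.

### 3.2 *A counter built from tangents*

Both theorems come from one construction. As in the examples of Klee and Minty (1972) for the simplex method and Mairal and Yu (2012) for the LASSO path, each new variable forces the earlier variables to repeat their whole history. Two further features are needed here. Old constraints must become slack before each repetition. Also, all variables must use the same breakpoints, so that a few predictors can supply many repetitions at every level.

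Fix positive integers $m$ and $\nu$, and let $K=32m\nu$. Define knots and weights by

$$
\kappa_j=4K^j\quad(0\le j<2m),\qquad \kappa_{2m}=K^{2m}/4,\qquad \alpha_j=K^{-j-1}\quad(0\le j\le2m).
$$

The knots are increasing. Put

$$
g(u)=\sum_{j=0}^{2m-1}\alpha_j(\kappa_j-u)_++\alpha_{2m}(u-\kappa_{2m})_+,
\qquad g_l(z)=\sum_{i=1}^l g(z_i). \tag{3}
$$

The function $g$ is convex and nonnegative, and it vanishes on the open interval $F=(\kappa_{2m-1},\kappa_{2m})$.

For $\gamma>0$, the *$(l,\gamma)$-run* is the following procedure. Begin with an empty collection of affine functions on $\mathbb R^l$. Among the points satisfying $\gamma+A(z)\le0$ for every $A$ in the collection, visit the one for which

$$
(|z_l-1|,\dots,|z_1-1|)
$$

is lexicographically smallest. Add the tangent of $g_l$ at that point to the collection. Repeat until no point satisfies the constraints.

**Lemma 2.** *The $(\nu,1)$-run visits exactly $T=2(m+1)^\nu-1$ points. Each lies in $\Omega=(0,4K^{2m})^\nu$ and has no coordinate at a knot.*

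The proof is in Appendix B. The last coordinate moves through the intervals $I_r=[K^r/2,\,3K^r]$ for $r=0,\dots,2m$. For even $r$, the other coordinates perform a complete run. For odd $r$, they spend one step in $F$, and the tangent at that step involves only the last coordinate. This tangent pushes the last coordinate far enough to release all earlier constraints. Table 1 shows the smallest case with a repetition.

**Table 1.** *Intervals containing the visited points when $m=1$ and $\nu=2$.*

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $z_1$ | $I_0$ | $I_1$ | $I_2$ | $F$ | $I_0$ | $I_1$ | $I_2$ |
| $z_2$ | $I_0$ | $I_0$ | $I_0$ | $I_1$ | $I_2$ | $I_2$ | $I_2$ |

Appendix C turns the run into a regression problem. With unequal pair weights, $2m+1$ coefficients represent the knots and serve all $\nu$ variables at once. With equal weights, each knot of each variable is represented by its own pair of coefficients.

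## 4. The penalized form

Let $f(\beta)=\max_\pi v_\pi^T\beta$, without absolute values. For the first family of Section 2.1, now allowing arbitrary real $w_1\ge\dots\ge w_p$, this is the Lovász extension of a general cardinality-based submodular function. For the second family, it differs by a linear function from $\frac12\sum_{j<k}c_{jk}|\beta_j-\beta_k|$, the Lovász extension of a weighted cut function.

Let $Q:\mathbb R^p\to\mathbb R$ be strongly convex. Starting from an ordering $\pi_1$, Kelley's method for minimizing $Q+f$ computes

$$
\beta^k=\arg\min_\beta\{Q(\beta)+f_k(\beta)\},\qquad f_k(\beta)=\max_{i\le k}v_{\pi_i}^T\beta. \tag{4}
$$

It stops if $f_k(\beta^k)=f(\beta^k)$. Otherwise it adds an ordering $\pi_{k+1}$ that sorts $\beta^k$. Again let $N$ count the subproblems.

**Theorem 4.**

(i) *In the cardinality-based case, $N\le\binom{3p}{p}^2$ for every strongly convex $Q$ and every initial ordering.*

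(ii) *For each integer $q$ with $2\le q\le p/2$, there are pair weights, a strongly convex quadratic $Q$ and an initial ordering for which $N\ge2q^{\,p-2q+1}$.*

*Both statements hold however ties are resolved.*

The proof is in Appendix D. For quadratic $Q$, the method generates the same vertices as the fully corrective Frank–Wolfe method for the dual problem, with exact correction over all previous vertices (Bach, 2013; Zhou et al., 2018, Section 6). That method therefore minimizes any strongly convex quadratic over a permutahedron within $46^p$ iterations, while its worst case over submodular base polytopes is $(p!)^{1-o(1)}$.

## 5. Discussion

The factorial guarantee for the sequential OSCAR algorithm can be replaced by an exponential one, and by nothing of smaller order in the exponent. It becomes essentially sharp, on the logarithmic scale, when arbitrary pair weights are allowed.

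These results concern one algorithm. The OSCAR estimate itself solves a quadratic program of polynomial size (Bondell and Reich, 2008, Section 3.1). The examples are very ill-conditioned, and no bound on their condition numbers is claimed. They do not conflict with the short runs observed in practice.

Two questions remain open here. The best base of the exponential for the OSCAR is located only between $2^{1/6}$ and $46$. Also, the nearly factorial example uses pair weights with an exponentially wide range. The arguments do not determine the worst case when the weights are zero or one on an arbitrary graph.

## Appendix A

*Proof of Lemma 1.*

Relabel the coordinates so that $s_1\ge\dots\ge s_p$. For a vector $a$ and a set $S$, write $a(S)=\sum_{j\in S}a_j$. Let $W(k)=w_1+\dots+w_k$. Then

$$
s(S)\le W(|S|),\qquad s([p])=W(p), \tag{5}
$$

because every $v_\pi$ satisfies these relations.

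*The classes.* For an ordering $\pi$, let

$$
S_k=\{\pi(1),\dots,\pi(k)\},\qquad d_k=|S_k\setminus[k]|=|[k]\setminus S_k|.
$$

Then $d_k\le\min(k,p-k)$ and $|d_{k+1}-d_k|\le1$. The $d_k$ are the heights of the Motzkin path classically associated with a permutation (Foata and Zeilberger, 1990; Guay-Paquet and Petersen, 2014). They will determine how coarsely the ordering is recorded.

Put $k_0=0$ and, while $k_i<p$, set

$$
\ell_i=\max\{1,\lceil d_{k_i}/2\rceil\},\qquad k_{i+1}=k_i+\ell_i .
$$

Since $d_k\le p-k$, the sequence ends exactly at $p$. Two orderings belong to the same class if they give the same sequence of sets $S_{k_0},S_{k_1},\dots$.

*The number of classes.* Let

$$
H_i=[k_i]\setminus S_{k_i},\qquad E_i=S_{k_i}\setminus[k_i],\qquad B_i=[k_{i+1}]\setminus[k_i].
$$

The sets $H_i$ and $E_i$ have size $d_{k_i}$ and are empty at both ends of the sequence. Since the $S_k$ are nested,

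$$
H_{i+1}\subseteq H_i\cup B_i,\qquad E_i\subseteq E_{i+1}\cup B_i,
$$

and both unions are disjoint.

Form a binary word as follows. For $i=0,1,\dots$, list $H_i\cup B_i$ in increasing order, writing 0 for the elements of $H_{i+1}$ and 1 for the others. Its length is $\sum_i(d_{k_i}+\ell_i)\le3p$, because $d_{k_i}\le2\ell_i$. The number of ones is

$$
\sum_i(d_{k_i}+\ell_i-d_{k_{i+1}})=p.
$$

Pad it with zeros to length $3p$. The word determines all $k_i$ and $H_i$ successively, since $|H_i|$ determines $\ell_i$.

Form a second word by taking $i$ in decreasing order, listing $E_{i+1}\cup B_i$, and writing 0 for the elements of $E_i$ and 1 for the others. It also has length at most $3p$ and exactly $p$ ones, and is padded in the same way. Given the $k_i$, it determines all $E_i$.

The two words determine the class. There are therefore at most $\binom{3p}{p}^2$ classes.

*The inequality.* Let $\pi'$ be in the class of $\pi$, with $S_k$ and $d_k$ still referring to $\pi$. It suffices to show that

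$$
v_{\pi'}(S_k)\ge s(S_k)\qquad(1\le k\le p). \tag{6}
$$

Indeed, equality holds for $k=p$, so if $\pi$ sorts $u$, summation by parts gives

$$
(v_{\pi'}-s)^Tu=\sum_{k<p}\{u_{\pi(k)}-u_{\pi(k+1)}\}\{v_{\pi'}(S_k)-s(S_k)\}\ge0 .
$$

If $k$ is one of the $k_i$, then $v_{\pi'}(S_k)=W(k)$, and (6) follows from (5).

Otherwise $a<k<b$ for consecutive values $a=k_i$ and $b=k_{i+1}$. Put $\ell=b-a\ge2$ and $d=d_k$. Then $d_a\ge2\ell-1$, and so

$$
d\ge d_a-(\ell-1)\ge\ell .
$$

For $1\le j\le d$, let $\Delta_j=w_{k+1-j}-w_{k+j}$. These numbers are nonnegative and nondecreasing in $j$.

The set $S_k$ has $k-d$ elements in $[k]$ and $d$ elements outside it. Since $s$ is nonincreasing, (5) gives

$$
\begin{aligned}
s(S_k)&\le s([k-d])+s(\{k+1,\dots,k+d\})\\
&\le\tfrac12\{s([k-d])+s([k+d])\}\\
&\le\tfrac12\{W(k-d)+W(k+d)\}
=W(k)-\tfrac12\sum_{j=1}^d\Delta_j .
\end{aligned} \tag{7}
$$

Now let $S'=\{\pi'(1),\dots,\pi'(k)\}$ and $r=|S_k\setminus S'|$. Both $S_k$ and $S'$ contain $S_a$ and are contained in $S_b$. Thus $r\le\min(k-a,b-k)$, and the elements in which the two sets differ occupy positions between $a+1$ and $b$ in $\pi'$. Since $v_{\pi'}(S')=W(k)$,

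$$
W(k)-v_{\pi'}(S_k)\le\sum_{j=1}^r(w_{a+j}-w_{b+1-j}).
$$

The bounds on $r$ give $a\ge k-\ell+r$, $b\le k+\ell-r$ and $2r\le\ell$. Term $j$ of the last sum is therefore at most $\Delta_{\ell-r+1-j}$. By monotonicity of the $\Delta_j$,

$$
W(k)-v_{\pi'}(S_k)
\le\sum_{j=\ell-2r+1}^{\ell-r}\Delta_j
\le\tfrac12\sum_{j=\ell-2r+1}^{\ell}\Delta_j
\le\tfrac12\sum_{j=1}^d\Delta_j .
$$

Together with (7), this proves (6). ∎

*Proof of Theorem 1.*

Assume $N\ge2$. Let $\hat\beta$ be the minimizer of smallest norm for the fully constrained problem. Let $\mathcal C$ be the set of $\beta$ for which $(\mathcal L(\beta),\|\beta\|)$ is lexicographically strictly smaller than $(\mathcal L(\hat\beta),\|\hat\beta\|)$. Both functions are convex, so $\mathcal C$ is convex. By the choice of $\hat\beta$, we have $J>t$ on $\mathcal C$.

For $k<N$, the point $\hat\beta$ is feasible for subproblem $k$ and differs from $\beta^k$. Hence $\beta^k\in\mathcal C$. Let $\mu$ range over the probability vectors on $[N-1]$. The minimax theorem and the positivity of the weights give

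$$
\max_{s\in P}\min_{k<N}s^T|\beta^k|
=\min_\mu\max_{s\in P}s^T\sum_k\mu_k|\beta^k|
\ge\min_\mu J\Big(\sum_k\mu_k\beta^k\Big)>t .
$$

Choose a maximizing $s$ and form the classes of Lemma 1. If $\pi_i$ and $\pi_{k+1}$ were in the same class for some $i\le k<N$, then

$$
v_{\pi_i}^T|\beta^k|\ge s^T|\beta^k|>t,
$$

contrary to the feasibility of $\beta^k$ in subproblem $k$. Thus $\pi_1,\dots,\pi_N$ lie in distinct classes. Finally, $\binom{3p}{p}\le(27/4)^p$ and $(27/4)^2<46$. ∎

## Appendix B

*Proof of Lemma 2.*

Let $D=1/4-4/K$, and define

$$
h_0=0,\qquad h_l=\frac{Kh_{l-1}+D}{K+1}.
$$

Then $0<h_l<D<1/4$ for $l\ge1$. The following statements will be proved by induction on $l=0,\dots,\nu$, for every $\gamma\in[1,\,2-l/\nu]$.

1. The $(l,\gamma)$-run visits exactly $T_l=2(m+1)^l-1$ points.
2. Every coordinate of every visited point lies in $F\cup I_0\cup\dots\cup I_{2m}$.
3. The maximum of all tangents collected in the run has minimum value $-h_l$, and all its minimizers lie in $F^l$.

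For $l=0$ the space is a single point and the only tangent is zero, so the statements hold.

*Three estimates.* For $0\le r<2m$, let

$$
L_r(u)=\sum_{j=r}^{2m-1}\alpha_j(\kappa_j-u)=b_r-a_ru,
$$

and let $L_{2m}(u)=\alpha_{2m}(u-\kappa_{2m})$. Since $K=32m\nu$,

$$
0<b_r=\frac{4(2m-r)}{K}\le\frac1{4\nu},\qquad
K^{-r-1}\le a_r\le\tfrac{32}{31}K^{-r-1}.
$$

These bounds give the following facts.

(a) For $0\le r\le2m$, the interval $I_r$ contains no knot, and on it $g=L_r$ and $0\le g\le1/\nu$. For $r=2m$, the last bound follows from $g\le3/K$.

(b) If $r<2m$ and $3/4\le\theta\le2$, the root $(b_r+\theta)/a_r$ of $L_r(u)+\theta=0$ lies in $I_{r+1}$.

(c) If $r'\le r-2$ and $u\in I_r$, then $L_{r'}(u)\le1-K/2\le-3$.

*The phases.* Let $l\ge1$, and write a point as $(z,u)$ with $z\in\mathbb R^{l-1}$. Set $u_0=1$. For $1\le r\le2m$, define $u_r$ by

$$
L_{r-1}(u_r)=
\begin{cases}
h_{l-1}-\gamma,&r\text{ odd},\\
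-\gamma,&r\text{ even}.
\end{cases}
$$

By (b), $u_r\in I_r$. In particular, $u_r>1$ for $r\ge1$.

The claim is that the run passes through phases $r=0,\dots,2m$, with $u=u_r$ throughout phase $r$. In an even phase, $z$ performs the whole $(l-1,\gamma+g(u_r))$-run. By (a), the induction hypothesis applies to this inner run. Denote the maximum of its tangents by $M_r$. An odd phase consists of one point, with $z\in F^{l-1}$.

Suppose the claim holds before phase $r$. Every tangent from an earlier phase $r'$ has the form $A(z)+L_{r'}(u)$ with $A\le g_{l-1}$. By (c) and $\gamma\le2$,

$$
\text{all constraints from phases }r'\le r-2\text{ hold at }(z,u_r)
\text{ whenever }g_{l-1}(z)\le1. \tag{8}
$$

Let $r$ be even. If $r>0$, the single constraint from phase $r-1$ is $\gamma+L_{r-1}(u)\le0$, or equivalently $u\ge u_r$. Thus, including when $r=0$, the run selects $u=u_r$ whenever that slice contains a feasible point. On the slice, the constraints collected during the current phase are exactly those of the inner run. Each point $z$ of the inner run has $g_{l-1}(z)\le1$, by statement 2 and (a). By (8), the point $(z,u_r)$ also satisfies all older constraints, so it is the next point visited. This proves the claim for even $r$.

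Let $r$ be odd. The constraints from phase $r-1$ amount to

$$
\gamma+M_{r-1}(z)+L_{r-1}(u)\le0 .
$$

By statement 3 they force $u\ge u_r$, and at $u=u_r$ they hold exactly when $z$ minimizes $M_{r-1}$. Such $z$ lie in $F^{l-1}$, where $g_{l-1}=0$, so (8) applies to them. The next point therefore has $u=u_r$ and $z\in F^{l-1}$, and its tangent is $L_r(u)$. This proves the claim for odd $r$.

The phases contain $(m+1)T_{l-1}+m=T_l$ points, all satisfying statement 2.

*The end of the run.* Let $M$ be the maximum of all tangents collected in these phases. Since $L_{2m-1}+KL_{2m}=-D$, the last two phases give

$$
M(z,u)\ge\frac{L_{2m-1}(u)+K\{M_{2m}(z)+L_{2m}(u)\}}{K+1}
=\frac{KM_{2m}(z)-D}{K+1}\ge-h_l .
$$

Equality throughout requires that $z$ minimize $M_{2m}$ and that $L_{2m-1}(u)=-h_l$. The first condition gives $z\in F^{l-1}$. The second gives $u=K^{2m}(4/K+h_l)$, which lies in $F$ because $0<h_l<D$.

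Conversely, at any such point $M_{2m}(z)+L_{2m}(u)=-h_l$. Every tangent from a phase $r<2m$ is at most

$$
g_{l-1}(z)+L_r(u)=L_r(u)\le L_{2m-1}(u)=-h_l .
$$

This proves statement 3. Since $\gamma-h_l>0$, no feasible point remains, which proves statement 1. Taking $l=\nu$ and $\gamma=1$ gives the lemma. ∎

## Appendix C

The first step is to replace lexicographic minimization by a quadratic loss. Using widely separated weights for this purpose is a standard device. A proof for polyhedra is included for completeness.

**Lemma 3.** *Let $C\subseteq\mathbb R^d$ be a nonempty polyhedron, and let $\zeta^*$ be its point with lexicographically smallest $(|\zeta_1|,\dots,|\zeta_d|)$. The minimizer $\zeta^\varepsilon$ of $\sum_j\varepsilon^j\zeta_j^2$ over $C$ tends to $\zeta^*$ as $\varepsilon\downarrow0$.*

*Proof.* At each stage of the lexicographic minimization, the possible values of the next coordinate form a closed interval. This interval has a unique point of smallest absolute value, so $\zeta^*$ exists and is unique.

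First suppose that $C$ is bounded and that $\zeta^\varepsilon\to\bar\zeta\ne\zeta^*$ along a sequence. Let $j$ be the first coordinate in which $\bar\zeta$ and $\zeta^*$ differ. Then $|\zeta_j^*|<|\bar\zeta_j|$. Put $u=(\zeta^*-\bar\zeta)/2$.

Consider a defining inequality $a^T\zeta\le b$ of $C$. If $a^Tu\le0$, it holds at $\zeta^\varepsilon+u$. If $a^Tu>0$, then $a^T(\bar\zeta+u)<a^T\zeta^*\le b$, so it holds at $\zeta^\varepsilon+u$ eventually. Hence $\zeta^\varepsilon+u\in C$ eventually. Moving to this point changes the loss by

$$
\varepsilon^j\Big\{\Big(\frac{\bar\zeta_j+\zeta_j^*}{2}\Big)^2-\bar\zeta_j^{\,2}+o(1)\Big\}<0,
$$

which is a contradiction.

For unbounded $C$, intersect it with a cube centered at $\zeta^*$. The restricted minimizer is eventually interior to the cube, and by convexity it is then the minimizer over $C$. ∎

**Lemma 4.** *Given pair weights on $[p]$, define*

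$$
f_0(u)=\sum_{j<p}u_j+\sum_{j<k<p}c_{jk}\max(u_j,u_k),\qquad u\in\mathbb R^{p-1}.
$$

*Suppose that $\phi:\mathbb R^\nu\to\mathbb R^{p-1}$ is an injective affine map with at least one constant coordinate, and that $f_0\circ\phi-g_\nu$ agrees on $\Omega$ with an affine function $\lambda$. Then, for every $n\ge p+1$, there are standardized data of rank $p$ and a bound $t>0$ for which $N\ge T=2(m+1)^\nu-1$. This holds from the least squares start, however ties are resolved.*

*Proof.* Let $z^1=(1,\dots,1),z^2,\dots,z^T$ be the points of the $(\nu,1)$-run, with tangents $A_1,\dots,A_T$. Let $\Pi_k$ be the set of orderings that put $p$ first and then sort $\phi(z^k)$.

*The constraints.* Put $\omega=1+\sum_{j<p}c_{jp}$ and $V=f_0(1,\dots,1)$, and define

$$
\psi(z)=\big(\phi(z),\,-\lambda(z)/\omega\big),\qquad e=(1,\dots,1,-V/\omega).
$$

For $\pi\in\Pi_k$, the last entry of $v_\pi$ is $\omega$ and the others sum to $V$. The affine function $v_\pi^T\psi(z)$ is at most $g_\nu(z)$ on $\Omega$, with equality at $z^k$. By Lemma 2, $z^k$ is a point of the open set $\Omega$ at which $g_\nu$ is differentiable. Consequently

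$$
v_\pi^Te=0,\qquad v_\pi^T\psi(z)=A_k(z)\qquad(\pi\in\Pi_k,\ z\in\mathbb R^\nu). \tag{9}
$$

Since $\phi$ has a constant coordinate, $e$ is not in the range of the linear part of $\psi$. There is therefore a matrix $R$ such that every $\delta\in\mathbb R^p$ has a unique representation

$$
\delta=\psi(z)+R\xi+\theta e,\qquad \xi\in\mathbb R^{p-\nu-1}.
$$

Put $\delta^0=\psi(z^1)$ and $\zeta=(\xi,z_\nu-1,\dots,z_1-1)$. Define the symmetric matrix $H_\varepsilon$ by

$$
(\delta-\delta^0)^TH_\varepsilon(\delta-\delta^0)=\sum_{j=1}^{p-1}\varepsilon^j\zeta_j^2. \tag{10}
$$

It is positive semidefinite, with kernel spanned by $e$.

For $k<T$ and any choices $\pi_i\in\Pi_i$, consider the polyhedron

$$
\{\delta:\ v_{\pi_i}^T\delta\le-1,\ i=1,\dots,k\}. \tag{11}
$$

By (9), it is invariant under translation along $e$, and at $\xi=0$ its constraints are $1+A_i(z)\le0$. Its lexicographic minimizer in the coordinates $\zeta$ thus has $\xi=0$ and $z=z^{k+1}$.

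By Lemma 3, the minimizers of (10) over (11) approach $\psi(z^{k+1})$, up to multiples of $e$, as $\varepsilon\downarrow0$. There are only finitely many polyhedra (11). Fix $\varepsilon$ so small that every minimizer $\delta$, for each of them, has the following properties.

(A) Every strict inequality between coordinates of $\phi(z^{k+1})$ also holds between the corresponding coordinates of $\delta$.

(B) $v_\pi^T\delta>-1$ for all $\pi\in\Pi_{k+1}$.

Both properties are unaffected by translation along $e$. Property (B) is available because the limiting value is $g_\nu(z^{k+1})\ge0$.

*Standardization.* Choose $\eta>0$ with $\eta(H_\varepsilon)_{jj}<1$ for all $j$, and set

$$
a_j=\operatorname{sign}(e_j)\sqrt{1-\eta(H_\varepsilon)_{jj}},\qquad G=\eta H_\varepsilon+aa^T .
$$

Then $a^Te>0$, so $G$ is positive definite. Its diagonal entries are all one.

Translation along $e$ can make $a^T(\delta-\delta^0)$ vanish without changing (10) or membership in (11). Hence the unique minimizer of $(\delta-\delta^0)^TG(\delta-\delta^0)$ over (11) also minimizes (10), and it satisfies (A) and (B).

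*The data.* Let $b=(B,\dots,B,2B)$ and $t=(V+2\omega)B-1$. Take $B$ so large that $t>0$ and that $b+\delta$ has positive entries, with the last strictly largest, for $\delta=\delta^0$ and for each of the finitely many minimizers just described. Let $Z$ be an $n\times p$ matrix with centered orthonormal columns, and put

$$
X=ZG^{1/2},\qquad y=X(b+\delta^0).
$$

These data are standardized and have rank $p$. The least squares estimate is $b+\delta^0$, so $\pi_1\in\Pi_1$.

Suppose that the algorithm has generated $\pi_i\in\Pi_i$ for $i\le k$, where $k<T$. Under the substitution $\beta=b+\delta$, the loss is $(\delta-\delta^0)^TG(\delta-\delta^0)$, and the inequalities $v_{\pi_i}^T\beta\le t$ become (11). These inequalities relax the constraints $v_{\pi_i}^T|\beta|\le t$. The relaxed minimizer has positive entries, so it is $\beta^k$.

By (B), the algorithm does not stop. By (A) and the choice of $B$, every ordering that sorts $|\beta^k|$ lies in $\Pi_{k+1}$. Induction gives $N\ge T$. ∎

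This last induction uses only finitely many strict inequalities, concerning the least squares estimate and the solutions of finitely many strictly convex quadratic programs. Each program has the strictly feasible point $\beta=0$, so its solution depends continuously on $X$, $y$, $t$ and the pair weights. This proves the remark following Theorem 3.

*Proof of Theorem 2.*

Take $m=1$ and $\nu=\lfloor(p-1)/6\rfloor$. For each $i\in[\nu]$ and $j\in\{0,1,2\}$, give $\phi(z)$ the pair of coordinates

$$
\Lambda(3i+j)\qquad\text{and}\qquad\Lambda(3i+j)+\frac{\alpha_j}{c}(z_i-\kappa_j).
$$

Set the remaining $p-1-6\nu$ coordinates to zero. For sufficiently large $\Lambda$, every comparison other than one within a displayed pair has a fixed outcome on the bounded set $\Omega$. Such comparisons contribute affine terms to $f_0\circ\phi$.

The comparison within pair $(i,j)$ contributes a constant plus $\alpha_j(z_i-\kappa_j)_+$. Since $(u-\kappa)_+-(\kappa-u)_+$ is affine, $f_0\circ\phi-g_\nu$ is affine on $\Omega$. Lemma 4 gives

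$$
N\ge2^{\nu+1}-1=2^{\lceil p/6\rceil}-1. \qquad ∎
$$

*Proof of Theorem 3.*

Take $m=q-1$ and $\nu=p-2q$, and let

$$
\phi(z)=(z_1,\dots,z_\nu,\kappa_0,\dots,\kappa_{2m})\in\mathbb R^{p-1}.
$$

Give weight $\alpha_j$ to each pair consisting of one of the first $\nu$ coordinates and the coordinate holding $\kappa_j$. Give all other pairs weight zero. Since

$$
\max(u,\kappa)=u+(\kappa-u)_+=\kappa+(u-\kappa)_+,
$$

the function $f_0\circ\phi-g_\nu$ is affine. Lemma 4 gives $N\ge2q^{\,p-2q}-1$. ∎

## Appendix D

*Proof of Theorem 4(i).*

Let $\hat\beta$ minimize $Q+f$. By the optimality condition, there is an $s\in P$ such that $s^T\hat\beta=f(\hat\beta)$ and $\hat\beta$ is the unique minimizer of $Q(\beta)+s^T\beta$.

Let $k<N$. If $\beta^k\ne\hat\beta$, then

$$
Q(\beta^k)+f_k(\beta^k)\le Q(\hat\beta)+s^T\hat\beta<Q(\beta^k)+s^T\beta^k,
$$

so $f_k(\beta^k)<s^T\beta^k$. If $\beta^k=\hat\beta$, the same inequality holds because the method has not stopped. By Lemma 1, $\pi_{k+1}$ cannot share a class with any of $\pi_1,\dots,\pi_k$. ∎

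*Proof of Theorem 4(ii).*

Take $m=q-1$ and $\nu=p-2q+1$, and define the linear map

$$
\Phi(z,\tau)=(z_1,\dots,z_\nu,\kappa_0\tau,\dots,\kappa_{2m}\tau)\in\mathbb R^p .
$$

Call the coordinate holding $\kappa_j\tau$ *knot $j$*. Give weight $\alpha_j$ to each pair consisting of knot $j$ and one of the first $\nu$ coordinates. Give weight $1/(\kappa_1-\kappa_0)$ to the pair of knots 0 and 1, and weight zero to all other pairs.

Let $\sigma$ list knot $2m$, then the first $\nu$ coordinates, and then knots $2m-1,\dots,0$. Obtain $\pi_1$ from $\sigma$ by exchanging its last two entries. Direct substitution gives

$$
(v_{\pi_1}-v_\sigma)^T\Phi(z,\tau)=-\tau,\qquad
f(\Phi(z,1))-v_\sigma^T\Phi(z,1)=g_\nu(z).
$$

Let $z^k$ and $A_k$, for $k\le T$, be the points and tangents of the $(\nu,1)$-run. As in (9), every $\pi$ that sorts $\Phi(z^k,1)$ satisfies

$$
(v_\pi-v_\sigma)^T\Phi(z,1)=A_k(z).
$$

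Complete $\Phi$ to a system of linear coordinates $\beta=\Phi(z,\tau)+R\xi$, and put

$$
\zeta=(\xi,\tau,z_\nu-\tau,\dots,z_1-\tau),\qquad
\|\beta\|_\varepsilon^2=\sum_{j=1}^p\varepsilon^j\zeta_j^2,\qquad
Q(\beta)=\tfrac12\|\beta\|_\varepsilon^2-v_\sigma^T\beta .
$$

Subproblem (4) minimizes $\frac12\|\beta\|_\varepsilon^2+M_k(\beta)$, where $M_k(\beta)=f_k(\beta)-v_\sigma^T\beta$ is positively homogeneous.

Suppose that $\{M_k\le-1\}$ is nonempty, and let $u$ be its point of smallest $\|\cdot\|_\varepsilon$ norm. A point with $M_k=-\rho<0$ has objective value at least $\frac12\rho^2\|u\|_\varepsilon^2-\rho$, with equality at $\rho u$. A point with $M_k\ge0$ has nonnegative objective value. Hence

$$
\beta^k=u/\|u\|_\varepsilon^2 .
$$

At this point $f_k(\beta^k)<v_\sigma^T\beta^k\le f(\beta^k)$, so the method does not stop.

Now let $k\le T$, and suppose that $\pi_{i+1}$ sorts $\Phi(z^i,1)$ for each $i<k$. At $\xi=0$, the first constraint of $\{M_k\le-1\}$ is $\tau\ge1$. At $\xi=0$ and $\tau=1$, the others are $1+A_i(z)\le0$ for $i<k$. This polyhedron is therefore nonempty, and its lexicographic minimizer in the coordinates $\zeta$ is $\Phi(z^k,1)$.

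By Lemma 3, for small $\varepsilon$ the point $u$ preserves every strict inequality between coordinates of $\Phi(z^k,1)$. One $\varepsilon$ serves for all of the finitely many possible sequences of orderings. Thus $\pi_{k+1}$ sorts $\Phi(z^k,1)$, and induction gives

$$
N\ge T+1=2q^{\,p-2q+1}. \qquad ∎
$$
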